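# Pareto $p$-value combinations with tail index $1/(1-\alpha)$: sharp size bounds under independence and perfect correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a sum-combination test with a Pareto calibrator can hold a fixed level $\alpha<1/2$ when the null $p$-values form independent groups of identical copies and the grouping is unknown. The test that uses tail index $1/(1-\alpha)$, with the Pareto mean as its critical value, has size in $[\alpha^{1/(1-\alpha)},\alpha)$ for every number $n$ of tests, all weights and all groupings. This interval is optimal as $n\to\infty$: no equally weighted power-mean test that keeps level $\alpha$ on all groupings has a larger limiting minimum size, even if its exponent and critical value depend on $n$. Under the same level constraint, the minimum size tends to zero for the commonly recommended indices $\gamma\le1$. The results rest on a sharp inequality for iid Pareto variables of index $\gamma>1$: every weighted average exceeds the mean with probability between $(1-1/\gamma)^\gamma$ and $\min\{1-1/\gamma,1/2\}$.

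*key words*: Diversification; Harmonic mean $p$-value; M-merging function; Pareto distribution; P-value combination.

## 1 Introduction

Many tests of a global null hypothesis transform $n$ individual $p$-values into heavy-tailed variables and reject when their average is large. The harmonic mean $p$-value (HMP) of Wilson (2019) uses a Pareto distribution with index $\gamma=1$, and Liu and Xie (2020) use a Cauchy distribution. Other Pareto indices give the power means studied by Vovk and Wang (2020) and Wilson (2020). Pareto calibrators are bounded below, so they avoid the large negative penalty by which one $p$-value near 1 can cancel all other evidence in the Cauchy test (Fang et al., 2023).

Rho (2024) asks which index $\gamma$ should be used at a given level $\alpha$, and examines the candidates under independence and in the presence of perfectly correlated $p$-values. That paper recommends $\gamma=1$ when $\alpha\log n$ is small, and otherwise either $\gamma<1$ or the Landau adjustment of the HMP. Indices $\gamma>1$ are set aside because they over-reject with the critical value derived from tail equivalence. The paper also tunes Weibull and log-Pareto calibrators to $\alpha$ and $n$, while finding that the preferred Pareto index under perfect correlation depends on neither.

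Later work has clarified the role of $\gamma=1$. Gui et al. (2025) and Chakraborty et al. (2025) treat multivariate regular variation with $n$ fixed and $\alpha\to0$. The latter single out the HMP, among homogeneous heavy-tailed tests, as calibrated under every such dependence. At a fixed level, however, the HMP over-rejects under independence (Chen, Wang, Wang and Zhu, 2024). Liu (2026) studies second-order corrections, and Ota (2026) studies the fixed-level size of the Cauchy test under equicorrelation. Chen et al. (2023) show that the Cauchy mean is the only generalized mean whose null distribution is the same under independence and perfect correlation for all $n$. These results leave open how close a Pareto calibrator can come to that property at one prescribed level.

We answer this question in three steps. First, we prove sharp bounds, free of $n$ and of the weights, on the probability that a weighted average of iid Pareto variables exceeds its mean. The lower bound holds at every threshold up to the mean. It extends to finite means the inequality of Chen, Embrechts and Wang (2025) for $\gamma\le1$. Second, we deduce that for $\alpha\le1/2$ the test
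$$
\text{reject if}\quad \sum_{i=1}^n w_i\,p_i^{\alpha-1}>\frac1\alpha \tag{1}
$$
has size in $[\alpha^{1/(1-\alpha)},\alpha)$ whenever the null $p$-values form independent groups of identical copies. No relation between $\alpha$ and $n$ is needed. Third, we show that for fixed $\alpha<1/2$ and $n\to\infty$, no equally weighted power-mean test of level $\alpha$ on this class improves the lower endpoint. In this sense the best Pareto index is greater than 1, and it depends on $\alpha$ but not on $n$.

Section 2 defines the tests and the dependence class. Section 3 states the Pareto inequality, Section 4 applies it to (1), and Section 5 gives the impossibility results. The proofs are in the Appendices.

We write $\mathbf P$ and $\mathbf E$ for probability and expectation. Weights are positive and sum to one unless stated otherwise, and $w_{\min}$ is the smallest weight. The gamma function is $\Gamma$, the modified Bessel functions of the first kind are $I_0$ and $I_1$, and the open upper half-plane is $\mathbb H$.

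## 2 Combination tests with perfectly correlated groups

Let $F$ be a distribution function with survival function $\overline F$. The sum-combination test with calibrator $\overline F^{-1}$ rejects when
$$
\sum_{i=1}^n w_i\overline F^{-1}(p_i)>t .
$$
The Pareto distribution with index $\gamma$ has $\overline F(x)=x^{-\gamma}$ for $x\ge1$. With equal weights and $t\ge1$, its test rejects when
$$
M_{r,n}(\mathbf p_n)=\Big(\frac1n\sum_{i=1}^np_i^{\,r}\Big)^{1/r}<c, \tag{2}
$$
where $r=-1/\gamma$ and $c=t^{-\gamma}$. We call (2) a *power-mean test* for any $r\in[-\infty,\infty]$ and $c\in[0,1]$. The cases $r=-\infty,0,\infty$ are the minimum, the geometric mean and the maximum. The family contains Bonferroni's and Fisher's methods, the HMP with or without the Landau adjustment, and the tests based on the M-merging functions of Vovk and Wang (2020).

Theorem 3.5 of Rho (2024) considers one group of perfectly correlated $p$-values. We allow any number of groups and take them to be independent.

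**Definition 2.1.** The class $\mathcal U^n_{\rm block}$ consists of the vectors $\mathbf U_n=(U_1,\dots,U_n)$ obtained as follows. Partition $\{1,\dots,n\}$ into blocks, take iid uniform variables $V_1,V_2,\dots$, and set $U_i=V_j$ for every $i$ in the $j$th block. The partition may be random if it is independent of the $V_j$.

This class contains independence, perfect correlation and their mixtures. A test does not use the partition. We denote its smallest and largest rejection probabilities over $\mathcal U^n_{\rm block}$ by $\underline s_n$ and $\overline s_n$. Size control means $\overline s_n\le\alpha$, and $\underline s_n/\alpha$ measures the worst under-rejection.

Given the partition, the statistic is a weighted average of iid variables, with one term for each block. We therefore need bounds that hold for all weights at once.

## 3 Weighted Pareto sums at and below the mean

**Theorem 3.1.** *Let $X_1,X_2,\dots$ be iid Pareto variables with index $\gamma>1$ and mean $\mu=\gamma/(\gamma-1)$.*

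*(i) For every $n\ge2$, all weights and every $t\in(1,\mu]$,*
$$
\mathbf P\Big(\sum_{i=1}^nw_iX_i>t\Big)>\mathbf P(X_1>t)=t^{-\gamma}.
$$

*(ii) For every $n\ge1$ and all weights,*
$$
\mathbf P\Big(\sum_{i=1}^nw_iX_i>\mu\Big)<\min\Big\{1-\frac1\gamma,\ \frac12\Big\}.
$$

*(iii) With equal weights and $t\in(1,\mu]$, the probability in (i) is strictly increasing in $n$. For $t=\mu$ it converges to the bound in (ii).*

Both bounds are sharp. The one in (i) is approached as $w_1\to1$, and the one in (ii) as in (iii). The range of $t$ is also sharp, since for $t>\mu$ the probability with equal weights tends to zero.

**Remark 3.2.** For $\gamma\le1$, Chen, Embrechts and Wang (2025) proved the inequality in (i) for all $t>1$, and Chen, Hu, Wang and Zou (2024) strengthened it to a majorization order. For general nonnegative variables, Vincent (2025) obtained it, in non-strict form, on an interval of small thresholds that depends on the weights. Theorem 3.1 identifies the exact range on which it holds for all weights when the Pareto mean is finite. For example, if $\gamma=1.05$, every diversified portfolio has a larger quantile than a single loss at every level in $(0,0.959]$.

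The limit in (iii) is classical. For $1<\gamma<2$, a centered stable variable with no negative jumps is positive with probability $1-1/\gamma$ (Zolotarev, 1986). The same stable limit underlies the large-$n$ critical values of Wilson (2020) and Chen et al. (2023, Proposition 3). Part (ii) shows that this limit is an upper bound for every finite sum and all weights.

## 4 The choice of $\gamma$ for a given $\alpha$

Taking $\gamma=1/(1-\alpha)$ gives $\mu=1/\alpha$ and $1-1/\gamma=\alpha$. The test with critical value $\mu$ is then (1).

**Theorem 4.1.** *Let $0<\alpha\le1/2$. For every $n$, every $\mathbf U_n\in\mathcal U^n_{\rm block}$ and all weights,*
$$
\alpha^{1/(1-\alpha)}\le\mathbf P\Big(\sum_{i=1}^nw_i\big(\alpha U_i^{\alpha-1}-1\big)>0\Big)<\alpha. \tag{3}
$$
*The same holds for positive random weights independent of $\mathbf U_n$, whatever their sum. The lower bound is attained under perfect correlation. The upper bound is the limit under independence with equal weights as $n\to\infty$.*

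The ratio of size to level therefore lies between $1-2\alpha\log(1/\alpha)$ and $1$. This is a two-sided form of the tail-precision of Rho (2024), and it is uniform in $n$. In comparison, Theorem 6.1 of that paper requires $\alpha\log n\to0$ for the HMP under independence. Table 1 shows the difference. Its last two rows are the Landau approximations in Table 4 of Rho (2024).

| $\alpha$ | 0.1 | 0.05 | 0.01 | 0.001 |
|---|---|---|---|---|
| Index $1/(1-\alpha)$ | 1.111 | 1.053 | 1.010 | 1.001 |
| Test (1), all $n$ and all of $\mathcal U^n_{\rm block}$ | [0.774, 1) | [0.854, 1) | [0.954, 1) | [0.993, 1) |
| HMP, independence, $n=10^3$ | 3.618 | 1.832 | 1.128 | 1.014 |
| HMP, independence, $n=10^6$ | 10.000 | 4.004 | 1.222 | 1.021 |

*Table 1: The index of (1), and ratios of size to level.*

Theorem 4.1 is consistent with the over-rejection that Rho (2024) reports for $\gamma>1$. The critical value used there is $n^{1/\gamma-1}\alpha^{-1/\gamma}$, which falls below the mean of the statistic as $n$ grows.

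The next result compares (1) with the HMP without any assumption on dependence.

**Proposition 4.2.** *Let $0<\alpha<1$, $H=(\sum_iw_i/p_i)^{-1}$ and $\alpha'=\alpha(\alpha w_{\min})^{\alpha/(1-\alpha)}$. The test (1) rejects if $H<\alpha'$, and it rejects only if $H<\alpha$.*

For fixed weights, $\alpha'/\alpha\to1$ as $\alpha\to0$. Hence (1) has size $\alpha(1+o(1))$ under every fixed joint distribution for which the HMP does. This includes upper tail asymptotic independence (Chen and Yuen, 2009) and multivariate regular variation (Chakraborty et al., 2025).

**Remark 4.3.** The fixed-level guarantee (3) does not extend to arbitrary dependence. Let $0<\epsilon<1$, and suppose that, given a fair random sign, the $U_i$ are iid with density $1\pm\epsilon(1-2u)$. They are marginally uniform. With equal weights, the law of large numbers shows that the size of (1) tends to $1/2$.

## 5 Limits on accuracy when the number of tests diverges

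We now show that the under-rejection allowed in (3) cannot be reduced within the power-mean family. Weights are equal throughout this section.

**Theorem 5.1.** *Fix $\alpha\in(0,1/2)$. Consider power-mean tests with arbitrary $r_n\in[-\infty,\infty]$ and $c_n\in[0,1]$ such that $\limsup_n\overline s_n\le\alpha$.*

*(i) If $r_n\to r\in[-\infty,\infty]$, then*
$$
\limsup_{n\to\infty}\underline s_n\le\begin{cases}(1+r)^{-1/r},&-1<r\le\alpha-1,\\ 0,&\text{otherwise.}\end{cases}
$$

*(ii) In every case, $\limsup_n\underline s_n\le\alpha^{1/(1-\alpha)}$. If $\underline s_n\to\alpha^{1/(1-\alpha)}$, then $r_n\to\alpha-1$ and $c_n\to\alpha^{1/(1-\alpha)}$.*

Every positive bound in (i) is attained, by Theorem 4.1 at level $1+r$. The limits in (ii) are the parameters of (1), so that test is the asymptotically unique optimum. For $\gamma\le1$, any critical values that control the size on $\mathcal U^n_{\rm block}$ force $\underline s_n\to0$.

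The theorem also determines the indices for which tail-precision can hold uniformly in $n$.

**Corollary 5.2.** *Let the Pareto index $\gamma(\alpha)>0$ depend only on $\alpha$. There are critical values $t_{\alpha,n}$ for which*
$$
\sup_{n\ge1}\max\big\{|\underline s_n/\alpha-1|,\ |\overline s_n/\alpha-1|\big\}\to0\qquad\text{as }\alpha\to0
$$
*if and only if $\gamma(\alpha)=1+\alpha+o(\alpha)$.*

The window $1<\gamma\le1/(1-\alpha)$ in Theorem 5.1 has a counterpart for all calibrators that are bounded below.

**Theorem 5.3.** *Fix $\alpha\in(0,1/2)$. Let $X\sim F$ be bounded below, where $F$ may depend on $\alpha$ but not on $n$. Suppose that the sum-combination tests with some critical values $t_n$ satisfy $\limsup_n\overline s_n\le\alpha$ and $\limsup_n\underline s_n>0$. Then*
$$
\mathbf E|X|<\infty\qquad\text{and}\qquad\mathbf E|X|^{1/(1-\alpha)}=\infty .
$$

The first condition excludes every fixed log-Pareto, Lévy, half-Cauchy or truncated Cauchy calibrator. The second excludes every fixed Weibull or log-normal calibrator. Some restriction on the left tail is needed, because the Cauchy test is exact on $\mathcal U^n_{\rm block}$. We claim optimality of the constant $\alpha^{1/(1-\alpha)}$ only among power-mean tests.

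## APPENDICES

We invert the Laplace transform along a path of steepest descent, which expresses the probability in Theorem 3.1 through the angle of that path. Such contours were used by Zolotarev (1986) for stable laws, by Bondesson (1992) for generalized gamma convolutions, and by Kwaśnicki (2019) for Lévy processes. The monotonicity of the phase $\varphi$ below goes back to Thorin (1977). The main new ingredient is Lemma A.2, which says that $\log\varphi$ is strictly concave in $\log s$. It allows us to compare the paths for different weights.

### A The phase of the Pareto Laplace transform

Fix $\gamma>1$. Let $Y_i=X_i-1$, $m=\mathbf EY_1=1/(\gamma-1)$ and $L(z)=\mathbf Ee^{-zY_1}$. Since $(1+x)^{-\gamma-1}$ is the Laplace transform of a gamma density,
$$
L(z)=\frac1{\Gamma(\gamma)}\int_0^\infty\frac{s^\gamma e^{-s}}{s+z}\,ds. \tag{4}
$$
Thus $L$ is analytic off $(-\infty,0]$, and $\operatorname{Im}L<0$ on $\mathbb H$. Rotating the path in $L(z)=\gamma\int_1^\infty e^{-z(v-1)}v^{-\gamma-1}dv$ gives
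$$
L(z)=\gamma\int_1^{1-i\infty}e^{-z(v-1)}v^{-\gamma-1}\,dv, \tag{5}
$$
first in the first quadrant and then, by analytic continuation, on $\mathbb H$. We use (5) to define $L$ on $\overline{\mathbb H}$. There it is bounded and continuously differentiable, and an integration by parts gives $L(z)=O(1/|z|)$.

For $z>0$ we have $L(z)=\gamma z^\gamma e^z\int_z^\infty e^{-v}v^{-\gamma-1}dv$. Hence $zL'=(z+\gamma)L-\gamma$, and this equation extends to $\overline{\mathbb H}$.

For $s>0$ write
$$
G(s)=\overline{L(-s)}/\gamma=A(s)+iB(s)=R(s)e^{i\varphi(s)},\qquad C(s)=\cot\varphi(s)=\frac{A(s)}{B(s)}.
$$
Stieltjes inversion in (4) gives
$$
B(s)=\frac{\pi s^\gamma e^{-s}}{\Gamma(\gamma+1)} .
$$
So we can take $0<\varphi<\pi$, and $B$ attains its maximum $B_0=B(\gamma)$ at $s=\gamma$. Let a dot denote $s\,d/ds$. The equation for $L$ becomes $\dot G=(\gamma-s)G-1$, which gives
$$
\dot\varphi=\frac{\sin\varphi}R,\qquad\frac{\dot R}R=\gamma-s-\frac{\cos\varphi}R,\qquad\dot C=-\frac1B. \tag{6}
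$$
In particular, $\varphi$ increases strictly from $0$ to $\pi$. Also $R(0+)=1/\gamma$ and $\varphi(s)=O(s^\gamma)$ as $s\to0$.

**Lemma A.1.** *We have $0.3<\gamma A(\gamma)<1/3$. Moreover, $B_0=\sqrt{\pi/(2\gamma)}\,e^{-\varepsilon}$, where $1/(13\gamma)<\varepsilon<1/(12\gamma)$.*

*Proof.* The second statement is Stirling's formula, whose remainder lies between $1/(12\gamma)-1/(360\gamma^3)$ and $1/(12\gamma)$.

For the first, put $z=-\gamma$ in (5) and move the path to $v=(\vartheta/\sin\vartheta)e^{-i\vartheta}$, $0<\vartheta<\pi$. This is allowed because the integrand is $O(|v|^{-\gamma-1})$ on $\{\operatorname{Re}v\le1,\ \operatorname{Im}v\le0\}$. Let
$$
\ell(\vartheta)=\log\frac\vartheta{\sin\vartheta},\qquad a(\vartheta)=\vartheta\ell'(\vartheta)=1-\vartheta\cot\vartheta .
$$
On the new path, $v-1-\log v=-(a+\ell)$ and $dv/v=d\ell-i\,d\vartheta$.

The function $\ell$ is a power series in $\vartheta^2$ with positive coefficients and no constant term. Therefore $a/\ell$ exceeds 2 and is increasing. We can thus write $a+\ell=\ell\,q(\ell)$, where $q>3$ is increasing, and obtain
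$$
\gamma A(\gamma)=\gamma\int_0^\infty e^{-\gamma\ell q(\ell)}\,d\ell=\int_0^\infty e^{-xq(x/\gamma)}\,dx .
$$
The last integral is less than $1/3$ and increases with $\gamma$. The same calculation applies at $\gamma=1$, where (4) gives the value $1-e^{-1}\operatorname{Ei}(1)=0.3028\ldots$, with $\operatorname{Ei}$ the exponential integral. ∎

**Lemma A.2.** *The function $\eta=\dot\varphi/\varphi$ is strictly decreasing on $(0,\infty)$, and $\eta(0+)=\gamma$.*

*Proof.* By (6), $\eta=\sin\varphi/(R\varphi)$, which gives the limit at zero. Define
$$
\omega(\varphi)=2\cos\varphi-\frac{\sin\varphi}\varphi,\qquad\kappa(\varphi)=1-\frac{\sin2\varphi}{2\varphi}.
$$
Again by (6),
$$
D:=\frac{\dot\eta}\eta=\frac{\omega(\varphi)}R+s-\gamma=\eta\,(2\varphi\cot\varphi-1)+s-\gamma .
$$
At a zero of $D$ we have $\dot\eta=0$. Differentiating the last expression, we find that at such a zero
$$
(\gamma-s)R=\omega(\varphi),\qquad\dot D=s-\frac{2\kappa(\varphi)}{R^2}. \tag{7}
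$$
We show that $D(\gamma)<0$ and that $D$ has no zero on either side of $\gamma$.

*Step 1: $D(s)<0$ if $s\ge\gamma$ and $\varphi(s)\le\pi/2$.* This case includes $s=\gamma$, since $A(\gamma)>0$. Put $\tau=\log(s/\gamma)$. From (6) and $B\le B_0$,
$$
0\le C(s)\le\frac{A(\gamma)-\tau}{B_0}.
$$
Lemma A.1 then gives $\tau<1/3$ and
$$
\frac{A(\gamma)}{B_0}<\frac13\sqrt{\frac2\pi}\,e^{1/12}<0.29<\frac1\pi .
$$
Thus $\varphi\in(\pi/4,\pi/2]$. On this interval $\sin2\varphi\le2C$, and $\sin^2\varphi\ge2\varphi/\pi$ by concavity. It follows that
$$
\omega(\varphi)\sin\varphi=\sin2\varphi-\frac{\sin^2\varphi}\varphi<-\frac{2\tau}{B_0}.
$$
Since $1/R=\sin\varphi/B$ and $BB_0\le B_0^2\le\pi/(2\gamma)$,
$$
D<-\frac{2\tau}{BB_0}+\gamma(e^\tau-1)\le\gamma\Big(e^\tau-1-\frac{4\tau}\pi\Big)\le0 .
$$
The last inequality holds because $e^\tau-1\le1.19\,\tau$ on $[0,1/3]$.

*Step 2: $D$ has no zero in $(0,\gamma)$.* We first prove that
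$$
(\gamma-s)A(s)+0.92\sqrt s\,B(s)>1,\qquad0<s<\gamma. \tag{8}
$$
Let $N=\{(\gamma-s)A-1\}/B=(\gamma-s)C-1/B$. Then $N(\gamma)=-1/B_0$, and (6) together with $\dot B=(\gamma-s)B$ gives $dN/ds=-C$. By (6) and Lemma A.1,
$$
B_0C(v)\ge\frac{0.3}\gamma+\log\frac\gamma v,\qquad 0<v\le\gamma .
$$
Write $s=\gamma x^2$ with $0<x<1$, and integrate from $s$ to $\gamma$:
$$
B_0N(s)\ge-1+0.3(1-x^2)+\gamma\,(1-x^2+2x^2\log x).
$$
The last bracket is nonnegative, so its factor $\gamma$ can be replaced by 1. We also have $2\log x\ge x-1/x$ and
$$
0.92\sqrt s\,B_0\ge0.92\sqrt{\pi/2}\,e^{-1/12}x\ge1.06\,x .
$$
Therefore
$$
\begin{aligned}
B_0\{N(s)+0.92\sqrt s\}&\ge x^3-1.3x^2+0.06x+0.3\\
&=(x-0.85)^2(x+0.4)+0.0175x+0.011>0,
\end{aligned}
$$
which proves (8).

Now suppose that $D$ vanishes in $(0,\gamma)$, and let $s$ be its largest zero there. Then $\dot D(s)\le0$, so (7) gives $sR^2\le2\kappa$ and $(\gamma-s)R=\omega>0$. By (8),
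$$
1<\omega\cos\varphi+0.92\sqrt{2\kappa}\,\sin\varphi .
$$
We have $\omega\cos\varphi=1-2\sin^2\varphi+\kappa$. Setting $\nu=\kappa/\sin^2\varphi$, we obtain
$$
\nu+0.92\sqrt{2\nu}>2. \tag{9}
$$
On the other hand, $\omega>0$ means $\varphi\cot\varphi>1/2$, which forces $\varphi<1.17$. The function $\nu(\varphi)=a'(\varphi)/\varphi$, with $a$ as in Lemma A.1, has a power series with positive coefficients. Hence $\nu<\nu(1.17)=0.817\ldots<0.82$. Since $0.82+0.92\sqrt{1.64}=1.998\ldots<2$, this contradicts (9).

*Step 3: $D$ has no zero in $(\gamma,\infty)$.* Otherwise let $s$ be its smallest zero there, so that $\dot D(s)\ge0$. Step 1 gives $\varphi>\pi/2$, and hence $\kappa>1$. By (7),
$$
sR^2>2,\qquad(s-\gamma)R=-\omega(\varphi). \tag{10}
$$
In (5) with $z=-s$, move the path to the lower unit semicircle followed by $(-\infty,-1]$. Taking absolute values gives
$$
\sqrt s\,R(s)\le\beta(s):=\pi\sqrt s\,e^{-s}I_0(s)+\frac{e^{-2s}}{\sqrt s}.
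$$
The function $\beta$ decreases on $[1,\infty)$. Indeed, Bessel's equation shows that $g(s)=\sqrt s\,e^{-s}I_0(s)$ satisfies $(e^{2s}g')'=-e^{2s}g/(4s^2)<0$, and $g'(1)/g(1)=I_1(1)/I_0(1)-1/2<0$.

From $I_0(1)=1.2660\ldots$ and $I_0(2)=2.2795\ldots$ we get $\beta(1)<1.6$ and $\beta(2)<1.39<\sqrt2$. So (10) implies $1<s<2$ and
$$
-\omega(\varphi)<1.6\,\frac{s-1}{\sqrt s}<\frac{1.6}{\sqrt2}<1.14 .
$$
The function $-\omega$ increases on $[1.9,2.2]$ from $-\omega(1.9)=1.144\ldots$. On $[2.2,\pi]$ it is at least $-2\cos2.2>1.17$. Thus $\pi/2<\varphi<1.9$, and (10) gives
$$
sB^2=sR^2\sin^2\varphi>2\sin^2(1.9)>1.79 .
$$
However, $sB(s)^2$ is largest at $s=\gamma+1/2$. Using Lemma A.1 and the inequality $(1+x)\log(1+x)\le x+x^2/2$ for $x\ge0$, we get
$$
sB^2\le\frac\pi2\Big(1+\frac1{2\gamma}\Big)^{2\gamma+1}e^{-1-2\varepsilon}\le\frac\pi2\exp\Big(\frac1{4\gamma}-\frac2{13\gamma}\Big)<1.73 .
$$
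This contradiction shows that $D<0$ on $(0,\infty)$. ∎

### B The path of steepest descent

Let $\lambda=-\log L$ on $\overline{\mathbb H}$, with $\lambda(0)=0$. Its imaginary part is a bounded harmonic function, with boundary value $\varphi(s)$ at $-s<0$ and boundary value $0$ on $[0,\infty)$. Poisson's formula gives
$$
\operatorname{Im}\lambda(z)=h(z)\operatorname{Im}z,\qquad h(z)=\frac1\pi\int_0^\infty\frac{\varphi(s)}{|s+z|^2}\,ds .
$$
Consequently,
$$
\lambda'(z)=\frac1\pi\int_0^\infty\frac{\varphi(s)}{(s+z)^2}\,ds=\frac1\pi\int_0^\infty\frac{\varphi'(s)}{s+z}\,ds .
$$
Thus $\operatorname{Im}\lambda'<0$ on $\mathbb H$, and $\lambda'$ decreases strictly from $m$ to $0$ on $(0,\infty)$. In particular, $\pi^{-1}\int_0^\infty\varphi(s)s^{-2}ds=m$.

The next lemma applies the variation-diminishing argument for one sign change (Karlin, 1968).

**Lemma B.1.** *Let $0<\theta<\pi$ and $\theta_*=\max\{\pi/\gamma,\pi/2\}$.*

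*(i) For $0<b\le m$, the equation $h(\rho e^{i\theta})=b$ has at most one solution $\rho>0$.*

*(ii) If $\theta\le\theta_*$, then $h(\rho e^{i\theta})<m$ for every $\rho>0$.*

*Proof.* Put $f(s)=\varphi(s)/(\pi s)$ and $K(x)=(1+2x\cos\theta+x^2)^{-1}$. Then
$$
h(\rho e^{i\theta})-b=\int_0^\infty f(\rho/x)\Big\{K(x)-\frac bm\Big\}\frac{dx}x. \tag{11}
$$

(i) Since $b/m\le1$, there are two possibilities. The factor in braces may be negative for all $x>0$, and then there is no solution. Otherwise it is positive on some $(0,x_1)$ and negative on $(x_1,\infty)$.

By Lemma A.2, $\log f$ is strictly concave in $\log s$. Hence $f(\rho/x)/f(\rho/x_1)$ is strictly decreasing in $\rho$ for $x<x_1$ and strictly increasing for $x>x_1$. After division by $f(\rho/x_1)$, the expression (11) is therefore strictly decreasing in $\rho$.

(ii) Take $b=m$. If $\theta\le\pi/2$, then $K<1$ and the claim follows. It remains to treat $1<\gamma<2$ and $\pi/2<\theta\le\pi/\gamma$, where $x_1=-2\cos\theta$.

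By Lemma A.2, $f(s)/s^{\gamma-1}$ is strictly decreasing. So $f(\rho/x)<f(\rho/x_1)(x_1/x)^{\gamma-1}$ for $x<x_1$, and the reverse inequality holds for $x>x_1$. It follows that
$$
h(\rho e^{i\theta})-m<f(\rho/x_1)\,x_1^{\gamma-1}\int_0^\infty x^{-\gamma}\{K(x)-1\}\,dx .
$$
Write $K-1=-(2x\cos\theta+x^2)K$, and apply the standard integral
$$
\int_0^\infty x^pK(x)\,dx=\frac{\pi\sin p\theta}{\sin p\pi\,\sin\theta},\qquad0<|p|<1,
$$
with $p=1-\gamma$ and $p=2-\gamma$. The result is
$$
\int_0^\infty x^{-\gamma}\{K(x)-1\}\,dx=\frac{\pi\sin\gamma\theta}{\sin\gamma\pi\,\sin\theta}\le0 ,
$$
since $\sin\gamma\theta\ge0$ and $\sin\gamma\pi<0$. ∎

Fix $b\in(0,m]$ and define
$$
\Psi_1(z)=bz-\lambda(z),\qquad\Psi_w(z)=\sum_{i=1}^n\Psi_1(w_iz).
$$
Then $e^{\Psi_w(z)}=e^{bz}\prod_iL(w_iz)$. The set on which $\Psi_w$ is real is
$$
\mathcal C_w=\{z\in\mathbb H:\operatorname{Im}\Psi_w(z)=0\}=\Big\{z\in\mathbb H:\sum_{i=1}^nw_ih(w_iz)=b\Big\}. \tag{12}
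$$
The subscript 1 always refers to the case $n=1$.

**Lemma B.2.** *There is a number $u_w\ge0$, equal to zero if $b=m$, such that $-\Psi_w$ maps $\mathcal C_w$ homeomorphically onto $(u_w,\infty)$. Let $\theta_w(u)$ be the argument of the point mapped to $u$, and set $\theta_w(u)=0$ for $u\le u_w$. Then $\theta_w(u)\to\pi$ as $u\to\infty$, and*
$$
\mathbf P\Big(\sum_{i=1}^nw_iY_i\le b\Big)=\frac1\pi\int_0^\infty\theta_w(u)e^{-u}\,du. \tag{13}
$$

*Proof.* Write $\Psi=\Psi_w$. Since $\operatorname{Im}\Psi'>0$ on $\mathbb H$, the function $x\mapsto\operatorname{Im}\Psi(x+iy)$ is strictly increasing for each $y>0$. By Poisson's formula, its limits at $-\infty$ and $+\infty$ are $by-n\pi$ and $by$. Hence $\mathcal C_w$ is a smooth curve $z(y)=x(y)+iy$, $0<y<n\pi/b$. Implicit differentiation gives
$$
\frac d{dy}\Psi(z(y))=-\frac{|\Psi'(z(y))|^2}{\operatorname{Im}\Psi'(z(y))}<0 .
$$

We next locate the two ends of the curve. Let $x_0$ minimize the strictly convex function $\Psi$ on $[0,\infty)$, and put $u_w=-\Psi(x_0)$. If $b=m$, then $x_0=u_w=0$. As $y\downarrow0$,
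$$
\operatorname{Im}\Psi(x+iy)\to-\sum_i\varphi(w_i|x|)<0\quad(x<0),\qquad\frac{\operatorname{Im}\Psi(x+iy)}y\to\Psi'(x)\quad(x>0).
$$
These signs show that $z(y)\to x_0$.

At the other end, $\operatorname{Im}\Psi(x+in\pi/b)>0$ for every real $x$, because $\operatorname{Im}\lambda<\pi$. Hence $x(y)\to-\infty$ as $y\uparrow n\pi/b$. It follows that $\arg z(y)\to\pi$ and, since $L$ is bounded, that $\Psi(z(y))\to-\infty$.

It remains to prove (13). For every $c>0$, Laplace inversion and conjugate symmetry give
$$
\mathbf P\Big(\sum_iw_iY_i\le b\Big)=\frac1\pi\operatorname{Im}\int_c^{c+i\infty}e^{\Psi(z)}\frac{dz}z .
$$
Fix $y$, take $c=|z(y)|$, and put $u'=-\Psi(z(y))$. Replace the half-line by the circular arc from $c$ to $z(y)$, followed by the rest of $\mathcal C_w$. This is allowed because $e^{\Psi(z)}=O(1/|z|)$ on $\{z\in\overline{\mathbb H}:\operatorname{Re}z\le c\}$. The imaginary part of the integral becomes
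$$
\int_0^{\theta_w(u')}\operatorname{Re}e^{\Psi(ce^{i\theta})}\,d\theta+\int_{u'}^\infty e^{-u}\,d\theta_w(u).
$$
After an integration by parts, this equals
$$
\int_0^{\theta_w(u')}\big\{\operatorname{Re}e^{\Psi(ce^{i\theta})}-e^{-u'}\big\}\,d\theta+\int_{u'}^\infty\theta_w(u)e^{-u}\,du .
$$
As $y\downarrow0$, the arc shrinks to $x_0$ and $u'\to u_w$. The first integral tends to zero by continuity of $\Psi$, and (13) follows. ∎

### C Proofs of the main results

*Proof of Theorem 3.1.* Put $b=t-1\in(0,m]$. By Lemma B.1(i), each ray from the origin meets $\mathcal C_1$ at most once. So $\theta_1$ is continuous and injective on $(u_1,\infty)$. It is less than $\pi$ and tends to $\pi$, so it is strictly increasing there.

(i) Let $u>u_w$, and let $z=\rho e^{i\theta}\in\mathcal C_w$ satisfy $\Psi_w(z)=-u$. By (12), $b$ is a weighted average of the numbers $h(w_i\rho e^{i\theta})$. The intermediate value theorem gives $\rho'\in(0,\rho\max_iw_i]$ with $h(\rho'e^{i\theta})=b$. Thus $\rho'e^{i\theta}\in\mathcal C_1$, and $\theta=\theta_1(u')$ for $u'=-\Psi_1(\rho'e^{i\theta})$.

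Define $J(x)=\operatorname{Im}\{e^{-i\theta}\Psi_1(xe^{i\theta})\}$ for $x\ge0$. Then $J(0)=0$ and $J'(x)=\operatorname{Im}\Psi_1'(xe^{i\theta})>0$ for $x>0$. Since $n\ge2$,
$$
u'\sin\theta=J(\rho')\le J\big(\rho\max_iw_i\big)<\sum_{i=1}^nJ(w_i\rho)=u\sin\theta .
$$
Hence $u'<u$ and $\theta_w(u)=\theta_1(u')<\theta_1(u)$. For $u\le u_w$ we have $\theta_w(u)=0\le\theta_1(u)$. Part (i) now follows from (13).

(ii) Take $b=m$. By (12) and Lemma B.1(ii), $\mathcal C_w$ does not meet the sector $0<\arg z\le\theta_*$. Since $u_w=0$, we have $\theta_w(u)>\theta_*$ for all $u>0$. By (13), the probability of exceeding the mean is less than $1-\theta_*/\pi=\min\{1-1/\gamma,1/2\}$.

(iii) With equal weights, $\Psi_w(z)=n\Psi_1(z/n)$, so $\theta_w(u)=\theta_1(u/n)$. Strict monotonicity in $n$ follows from (13).

For $1<\gamma<2$, the sums $n^{-1/\gamma}\sum_{i\le n}(X_i-\mu)$ converge in distribution to a centered $\gamma$-stable law with no negative jumps. This law is continuous and gives mass $1-1/\gamma$ to $(0,\infty)$ (Zolotarev, 1986). For $\gamma\ge2$ the limit is a centered normal law, with normalization $\sqrt{n\log n}$ if $\gamma=2$ and $\sqrt n$ otherwise. ∎

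*Proof of Theorem 4.1.* Condition on the weights and divide them by their sum, which does not change the event in (3). The law of $\mathbf U_n$ is a mixture over fixed partitions, so it suffices to treat one partition.

Let $W_j$ be the total weight of the $j$th block. The event becomes $\sum_jW_jV_j^{\alpha-1}>1/\alpha$. The variables $V_j^{\alpha-1}$ are iid Pareto with index $\gamma=1/(1-\alpha)\in(1,2]$ and mean $1/\alpha$. With one block, the probability is $\alpha^\gamma$. All the other claims follow from Theorem 3.1 with $t=\mu$. ∎

*Proof of Proposition 4.2.* Since $p_i^{\alpha-1}\le p_i^{-1}$, rejection implies $H<\alpha$. If (1) does not reject, then $p_i^{\alpha-1}\le(\alpha w_{\min})^{-1}$ for every $i$. In that case
$$
\frac1H=\sum_iw_ip_i^{\alpha-1}p_i^{-\alpha}\le\frac1\alpha(\alpha w_{\min})^{-\alpha/(1-\alpha)}=\frac1{\alpha'} .\qquad∎
$$

*Proof of Theorem 5.1.* Consider a subsequence along which $\underline s_n\to\sigma>0$, $r_n\to r\in[-\infty,\infty]$ and $c_n\to c$. With one block the size is $c_n$, so $\sigma\le c\le\alpha$.

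Fix $k$, and split the indices into $k$ blocks whose sizes differ by at most one. The statistic is then a weighted power mean of $V_1,\dots,V_k$ with weights tending to $1/k$. It converges almost surely to $M_{r,k}(V_1,\dots,V_k)$, including when $r=\pm\infty$. This limit has a continuous distribution, so
$$
\sigma\le\mathbf P\{M_{r,k}(V_1,\dots,V_k)<c\}\le\alpha\qquad\text{for every }k. \tag{14}
$$

As $k\to\infty$, $M_{r,k}$ converges almost surely to a constant $c(r)$. This constant is $0$ for $r\le-1$ and $1$ for $r=\infty$. Otherwise it is $(1+r)^{-1/r}$, read as $1/e$ at $r=0$. The probabilities in (14) stay away from 0 and 1, so $c=c(r)$. Since $0<c<1$, we get $-1<r<\infty$.

If $r\ge-1/2$, the probability in (14) tends to $1/2$. This follows from the central limit theorem when $r>-1/2$, and from Theorem 3.1(iii) when $r=-1/2$. It contradicts $\alpha<1/2$. So $-1<r<-1/2$, and Theorem 3.1(iii) gives the limit $1+r$. We conclude that
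$$
-1<r\le\alpha-1,\qquad\sigma\le c=(1+r)^{-1/r}.
$$
This proves (i). The function $(1+r)^{-1/r}$ is strictly increasing on $(-1,0)$ and equals $\alpha^{1/(1-\alpha)}$ at $r=\alpha-1$. Part (ii) follows by compactness of $[-\infty,\infty]\times[0,1]$. ∎

*Proof of Corollary 5.2.* Put $\delta=1-1/\gamma(\alpha)$. The condition on $\gamma(\alpha)$ is equivalent to $\delta/\alpha\to1$. If it holds, take $t_{\alpha,n}=1/\delta$ for small $\alpha$. By Theorem 4.1, all sizes lie in $[\delta^{1/(1-\delta)},\delta)$, and both endpoints are $\alpha(1+o(1))$.

Conversely, suppose that all sizes lie in $[(1-\epsilon)\alpha,(1+\epsilon)\alpha]$, where $0<\epsilon<1$ and $(1+\epsilon)\alpha<1/2$. Apply Theorem 5.1(i) at level $(1+\epsilon)\alpha$ with $r=\delta-1$. It gives $0<\delta\le(1+\epsilon)\alpha$ and $(1-\epsilon)\alpha\le\delta^{1/(1-\delta)}\le\delta$. Since $\epsilon$ can be taken arbitrarily small as $\alpha\to0$, we get $\delta/\alpha\to1$. ∎

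*Proof of Theorem 5.3.* Pass to a subsequence along which $\underline s_n\to\sigma>0$. The one-block size $\overline F(t_n)$ stays away from 0 and 1. So $X$ is nondegenerate, and we may assume that $t_n\to t\in\mathbb R$.

Let $\xi_j=\overline F^{-1}(V_j)-t$ and $S_k=\xi_1+\dots+\xi_k$. Using $k$ nearly equal blocks as in the proof of Theorem 5.1, Fatou's lemma gives
$$
\mathbf P(S_k>0)\le\alpha,\qquad\mathbf P(S_k\ge0)\ge\sigma\qquad\text{for every }k .
$$
Since $X$ is bounded below, the law of large numbers forces $\mathbf EX=t<\infty$.

For the second claim we use a ladder-epoch argument familiar from the study of Spitzer's condition; see Doney (1977). The time $\tau=\min\{k\ge1:S_k\le0\}$ is almost surely finite. For $0<q<1$, Sparre Andersen's identity (Feller, 1971, Section XII.7) gives
$$
1-\mathbf Eq^\tau=\exp\Big\{-\sum_{k\ge1}\frac{q^k}k\mathbf P(S_k\le0)\Big\}\le(1-q)^{1-\alpha}. \tag{15}
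$$
For $z>0$, take $q=1/\mathbf Ee^{-z\xi_1}$. This number lies in $(0,1)$ and tends to 1 as $z\downarrow0$. The martingale $q^ke^{-zS_k}$ is bounded up to time $\tau$, because the steps are bounded below. Hence $\mathbf E(q^\tau e^{-zS_\tau})=1$. Keeping only the contribution of $\{\tau=1\}$, we get
$$
1-\mathbf Eq^\tau=\mathbf E\{q^\tau(e^{-zS_\tau}-1)\}\ge qz\,\mathbf E\max(-\xi_1,0).
$$
Let $\gamma=1/(1-\alpha)\in(1,2)$. Together with (15), this shows that for some $c>0$ and all small $z$,
$$
\mathbf E(e^{-z\xi_1}-1+z\xi_1)=\frac1q-1\ge1-q\ge cz^\gamma. \tag{16}
$$
On any half-line that is bounded below, $e^{-x}-1+x$ is at most a constant times $|x|^\gamma$. It is also $o(|x|^\gamma)$ as $x\to0$. If $\mathbf E|\xi_1|^\gamma$ were finite, dominated convergence would make the left side of (16) $o(z^\gamma)$, a contradiction. Therefore $\mathbf E|X|^{1/(1-\alpha)}=\infty$. ∎
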